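# Pull Counts of Discarded Arms in Cost-Aware Exploration for Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal pure-exploration designs for structured bandits often give zero weight to many arms. We ask how often the cost-aware PAN algorithm of Liu, You and Qin (2026) pulls them. For generalized linear bandits with polyhedral queries, under a uniqueness condition on the dual weights, we determine the almost sure growth exponent of every pull count. Arm $i$ is pulled $n^{\max(\rho_i,1/2)+o(1)}$ times in $n$ rounds, where $\rho$ is the *nucleolus* of the game that defines the optimal error exponent. When $\rho_i<1/2$, the count is asymptotic to a deterministic multiple of $\sqrt n$, given by a cost-weighted *analytic center*. On the standard linear benchmark, an arm of optimal weight zero has exponent $0.98$. We show that reweighting the history lowers such exponents to $1/2$ and preserves optimality. For Gaussian linear bandits without ties, we also prove that PAN is optimal with no forced exploration, and that its exponents are then exactly $\rho$.

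## 1 Introduction

An asymptotically optimal algorithm for pure exploration divides its budget according to a maximin design. In structured bandits this design is often sparse. Call an arm *discarded* if no optimal design uses it. Optimality requires only that discarded arms receive $o(n)$ of the first $n$ pulls.

The cost-aware Pitfall-Adapted Nomination (PAN) algorithm of Liu et al. (2026) never computes a design. It uses information-directed selection (IDS; You et al. 2023, Qin and You 2025), which draws an arm with probability proportional to its past count times its current information per unit cost. Pulls therefore generate further pulls, even on discarded arms. How often are these arms pulled?

The existing analysis places their counts between $\sqrt{n/K}$ and $o(n)$. Duality alone does not close this gap. Discarded arms do not enter the optimal objective, so equally hard alternatives can assign them very different information. The alternative that PAN actually faces is chosen by the discarded arms themselves, through counts that vanish from the limiting allocation.

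The closest results we know concern deterministic dynamics. For the directed Physarum flow on a graph, Ito et al. (2011) prove, one level at a time, that the potentials converge to an $\infty$-harmonic dual solution. Bonifaci et al. (2012) obtain the decay rates of unused edges in the undirected flow, assuming that flow directions stabilize. Abernethy et al. (2024) show that exponential-loss minimization and a tuned multiplicative-weights method approach the lexicographic optimum of a polytope. They also show that the stability property behind this can fail for compact convex sets. Our setting has random sampling, estimated parameters, a nonconvex set of alternatives and forced exploration, and the last of these changes the limit.

**Contributions.** First, we identify the growth exponent of every arm, and the exact constant for every arm whose nucleolus coordinate lies below the forced-exploration exponent (Theorem 1). The estimator needs only to be consistent. One consequence is that the log posterior error can fall short of its optimal value by $n^{0.98}$ on the benchmark used by Liu et al. (2026).

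Second, we analyze two changes to the algorithm. Liu et al. (2026) leave open whether forced exploration can be removed, and Qin and You (2025) do without it for top-two Thompson sampling in unstructured Gaussian bandits. We remove it for Gaussian linear bandits without ties (Theorem 2). We also show that one reweighting parameter lowers every exponent below $1$ to the forced level (Theorem 3).

Third, we analyze IDS through the logarithms of its counts. This keeps track of the arms that a differential inclusion on the simplex cannot distinguish from zero.

## 2 Problem Formulation

There are $K$ arms and an unknown parameter $\theta\in\Theta$. Arm $I_n$ is pulled in round $n$, and $N_{n,i}$ counts the pulls of arm $i$ through round $n$. A pull of arm $i$ costs $C_i\triangleq C_i(\theta)$, so the spent budget is $B_n=\sum_iC_iN_{n,i}$. The goal is to identify an answer $\mathcal I(\theta)$. Let $\mathrm{Alt}(\theta)=\{\vartheta\in\Theta:\mathcal I(\vartheta)\ne\mathcal I(\theta)\}$.

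**Assumption 1.** *The set $\Theta\subset\mathbb R^d$ is a polytope. Under $\vartheta$, arm $i$ follows a one-dimensional canonical exponential family with natural parameter $a_i^\top\vartheta$, and the $a_i$ span $\mathbb R^d$. The log-partition function $A$ is $C^2$, with $A''>0$, on an open interval containing every $a_i^\top\Theta$. The cost functions are known, positive and continuous.*

**Assumption 2.** *The answer is constant near $\theta$. The set $\mathrm{Alt}(\theta)$ is a nonempty finite union of convex scenarios, whose closures $P_x$, $x\in\mathcal X$, are full-dimensional polytopes. This decomposition depends only on the answer.*

These assumptions cover best-arm, top-$m$ and thresholding queries in unstructured, linear and logistic bandits.

**Example 1** (Gaussian linear queries). Observations are $\mathcal N(a_i^\top\theta,1)$ and costs are constant. Each of finitely many answers is correct on an open polyhedron $\{\vartheta:v_x^\top\vartheta>b_x\text{ for all }x\}$, and the closures of these polyhedra cover $\mathbb R^d$. The scenarios of an answer are the opposite half-spaces. For positive counts $N$ and $V=\sum_iN_ia_ia_i^\top$, the hardest alternative in half-space $x$ and the information against it are

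$$
\theta-(v_x^\top\theta-b_x)\frac{V^{-1}v_x}{v_x^\top V^{-1}v_x}
\qquad\text{and}\qquad
\frac{(v_x^\top\theta-b_x)^2}{2v_x^\top V^{-1}v_x}. \tag{1}
$$

These alternatives are bounded uniformly in $N$ (Appendix G). We take $\Theta$ to be a box containing them and $\theta$ in its interior.

**Normalized information.** Let $\mathrm{KL}_i(\theta,\vartheta)$ be the divergence between the laws of arm $i$. Write $\Delta_K$ for the simplex and $\Delta_J$ for its face on $J\subseteq[K]$. The optimal exponent is

$$
\Gamma^*=\max_{w\in\Delta_K}\min_{x\in\mathcal X}\min_{\vartheta\in P_x}\sum_iw_i\frac{\mathrm{KL}_i(\theta,\vartheta)}{C_i}>0.
$$

Define

$$
f_i(\vartheta)\triangleq\frac{\mathrm{KL}_i(\theta,\vartheta)}{C_i\Gamma^*},\qquad
D_x(w)\triangleq\min_{\vartheta\in P_x}\langle w,f(\vartheta)\rangle,\qquad
D\triangleq\min_xD_x,
$$

so that $\max_{\Delta_K}D=1$. We call a sampling rule *optimal* if $D\big((C_iN_{n,i}/B_n)_i\big)\to1$ almost surely. For a prior density bounded away from $0$ and $\infty$, the posterior $\Pi_n$ then satisfies $-B_n^{-1}\log\Pi_n(\mathrm{Alt}(\theta))\to\Gamma^*$ (Liu et al. 2026, Theorem 1).

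**The nucleolus and the analytic center.** Let $\mathcal G\triangleq\operatorname{conv}\bigcup_xf(P_x)$ be the set of information vectors of mixtures of alternatives. Its *nucleolus* $\rho$ is the point whose largest coordinate is smallest, then whose second largest is smallest, and so on (Schmeidler 1969, Potters and Tijs 1992). A compact convex set has exactly one such point (Abernethy et al. 2024, Theorems 1–2). The minimax theorem gives $\max_i\rho_i=1$. Since $D(w)\le\langle w,\rho\rangle$, every arm with $\rho_i<1$ is discarded.

For $\gamma\in(0,1)$, put $U=\{i:\rho_i<\gamma\}$. Let $\sigma(\gamma)$ be the unique solution of

$$
\max\Big\{\sum_{i\in U}C_i\log(\gamma-g_i)\ :\ g\in\mathcal G,\ \ g_i=\rho_i\ (i\notin U),\ \ g_i<\gamma\ (i\in U)\Big\}. \tag{2}
$$

Thus $\sigma(\gamma)$ follows the nucleolus down to level $\gamma$ and takes an analytic center in the remaining coordinates.

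**Assumption 3.** *There is a probability vector $\mu$ on $\mathcal X$ with the following property. Whenever $\max_{\Delta_J}D=1$, it is the only probability vector $\nu$ with $\max_{\Delta_J}\sum_x\nu_xD_x=1$.*

Only the weights of the scenarios must be unique. Neither the optimal design nor the hardest alternative within a scenario need be. Section 6.3 shows that the assumption cannot be dropped.

**Proposition 1.** *Assumption 3 holds if $|\mathcal X|=1$. In Example 1, for any arms, costs and contrasts $v_x$, it holds for Lebesgue-almost every vector of gaps $(v_x^\top\theta-b_x)_x$.*

## 3 The Algorithm and Its Pull Counts

### 3.1 Cost-Aware PAN

The first $K$ rounds pull each arm once. A deterministic schedule, which includes these rounds, forces $\kappa n^\gamma+O(1)$ pulls of each arm by round $n$, where $\kappa>0$ and $0<\gamma<1$. Liu et al. (2026) use $\gamma=1/2$ and $\kappa=K^{-1/2}$. Every other round has three steps.

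1. **Estimation.** Compute $\theta_n\in\Theta$, using any estimator that converges to $\theta$ almost surely when all counts diverge.
2. **Detection.** Find a scenario $x_n$ of $\mathcal I(\theta_n)$ and a point $\vartheta_n\in P_{x_n}$ that jointly minimize $\sum_iN_{n,i}\mathrm{KL}_i(\theta_n,\vartheta)$.
3. **Selection.** Pull arm $i$ with probability proportional to $N_{n,i}\mathrm{KL}_i(\theta_n,\vartheta_n)/C_i(\theta_n)$.

If a step is undefined, any arm may be pulled. By consistency this happens finitely often.

A positive sequence $N_n$ is *regularly varying with index $\alpha$* if $N_{\lfloor cn\rfloor}/N_n\to c^\alpha$ for every $c>0$. This implies $N_n=n^{\alpha+o(1)}$.

**Theorem 1.** *Under Assumptions 1–3, almost surely, every count $N_{n,i}$ of PAN is regularly varying with index $\max(\rho_i,\gamma)$. Moreover,*

$$
\frac{N_{n,i}}{\kappa n^\gamma}\longrightarrow
\begin{cases}
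\infty,&\rho_i\ge\gamma,\\[2pt]
\dfrac{\gamma}{\gamma-\sigma_i(\gamma)},&\rho_i<\gamma.
\end{cases}
$$

The resulting loss can far exceed the statistical fluctuations of the log-likelihood.

**Corollary 1.** *Suppose also that the prior density is bounded away from $0$ and $\infty$. If some arm has $1/2<\rho_i<1$, then almost surely*

$$
-\log\Pi_n(\mathrm{Alt}(\theta))\le\Gamma^*B_n-n^{\rho_i-o(1)}.
$$

### 3.2 Removing Forced Exploration

In Example 1, *unforced PAN* pulls each arm once and forces no further pulls. It applies (1) at the unconstrained least-squares estimate.

**Theorem 2.** *In Example 1, suppose that $\theta$ lies on none of the hyperplanes defining any answer. Then unforced PAN is optimal. Under Assumption 3, every $N_{n,i}$ is almost surely regularly varying with index $\rho_i$.*

For best-arm identification, the condition on $\theta$ says that the means are distinct.

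### 3.3 Reweighting the History

For $\lambda\ge1$, define

$$
\beta_m\triangleq m^\lambda-(m-1)^\lambda,\qquad
M_{n,i}\triangleq\sum_{m\le n}\beta_m\mathbb 1\{I_m=i\},\qquad
\gamma_\lambda\triangleq1-\frac{1-\gamma}{\lambda}.
$$

PAN$(\lambda)$ uses $M_n$ in place of $N_n$ for detection and selection. Its estimator and forced schedule are unchanged, and PAN$(1)$ is PAN.

**Theorem 3.** *Under Assumptions 1–2, PAN$(\lambda)$ is optimal. If Assumption 3 also holds, then almost surely every $N_{n,i}$ is regularly varying with index $\max\{1-\lambda(1-\rho_i),\gamma\}$, and*

$$
\frac{\kappa n^\gamma}{N_{n,i}}\longrightarrow\Big(1-\frac{\sigma_i(\gamma_\lambda)}{\gamma_\lambda}\Big)_+.
$$

For large enough $\lambda$, every arm with $\rho_i<1$ is therefore pulled only $O(n^\gamma)$ times.

## 4 Dynamics of the Log Counts

We treat PAN$(\lambda)$ and unforced PAN, for which $\lambda=1$, together. Define

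$$
y_{n,i}\triangleq\log(C_iM_{n,i}),\qquad
w_{n,i}\triangleq\frac{e^{y_{n,i}}}{\sum_je^{y_{n,j}}},\qquad
t_n\triangleq\log\sum_iM_{n,i}=\lambda\log n.
$$

Let $\vartheta_x(y;\theta')$ be the unique minimizer of $\sum_ie^{y_i}\mathrm{KL}_i(\theta',\cdot)/C_i$ on $P_x$, and write $\vartheta_x(y)=\vartheta_x(y;\theta)$. The next bound holds however unbalanced the counts are.

**Lemma 1** (Uniform stability). *The map $(y,\theta')\mapsto\vartheta_x(y;\theta')$ is Lipschitz on $\mathbb R^K\times\Theta$.*

Define $x_n$ and $\vartheta_n$ by the detection step on forced rounds as well. Put $g_{n,i}\triangleq\mathrm{KL}_i(\theta_n,\vartheta_n)/(C_i(\theta_n)\Gamma^*)$. Almost surely, $x_n\in\mathcal X$ eventually and

$$
g_n-f(\vartheta_{x_n}(y_n))\to0,\qquad D_{x_n}(w_n)-D(w_n)\to0. \tag{3}
$$

With forced exploration, this follows from $\theta_n\to\theta$, Lemma 1 and uniform continuity of the divergences. Appendix E.2 proves it for unforced PAN. The data enter the analysis of the counts only through (3).

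Let $\varphi_i(n)\le M_{n,i}$ be the part of $M_{n,i}$ due to forced pulls. With forced exploration, summation by parts gives $\varphi_i(n)\sim\kappa_\lambda e^{\gamma_\lambda t_n}$, where $\kappa_\lambda=\kappa\gamma/\gamma_\lambda$. Set

$$
\Phi_{n,i}\triangleq\sum_{m=K}^{n-1}\frac{\varphi_i(m+1)-\varphi_i(m)}{M_{m,i}},
\qquad
\tau_n\triangleq
\begin{cases}
1/n,&\text{round }n+1\text{ forced},\\
\beta_{n+1}/\langle M_n,g_n\rangle,&\text{otherwise}.
\end{cases}
$$

Sums involving $\tau_n$ start after the last undefined round.

**Lemma 2** (Urn identity). *Almost surely, there are convergent sequences $\varepsilon_{n,i}$ such that*

$$
y_{n,i}=\sum_{m<n}\tau_mg_{m,i}+\Phi_{n,i}+\varepsilon_{n,i}. \tag{4}
$$

*Moreover, $\tau_n\to0$ and $\liminf_nn\tau_n>0$.*

To average over the scenarios, let $P\triangleq\prod_{x:\mu_x>0}P_x$. For $\xi=(\vartheta_x)_x\in P$, define

$$
F(\xi)\triangleq\sum_x\mu_xf(\vartheta_x)\in\mathcal G,\qquad
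\eta_i(\xi)\triangleq(a_i^\top\vartheta_x)_x.
$$

Each $F_i$ is a strictly convex function of $\eta_i$. The point $\xi(y)\triangleq(\vartheta_x(y))_x$ minimizes $\sum_ie^{y_i}F_i$ on $P$.

**Proposition 2** (Averaged dynamics). *Almost surely, $D(w_n)\to1$. Under Assumption 3, there is also a Lipschitz path $y(t)$ with $y(t_n)-y_n\to0$ such that, for almost every $t$,*

$$
\dot y_i=F_i(\xi(y))+\frac{\gamma_\lambda}{u_i}+o(1),
\qquad
u_i(t)\triangleq\frac{e^{y_i(t)-\gamma_\lambda t}}{\kappa_\lambda C_i}, \tag{5}
$$

*and $\liminf_tu_i(t)\ge1$. For unforced PAN, the term $\gamma_\lambda/u_i$ and the bound on $u_i$ are omitted.*

## 5 Convergence Analysis

Theorems 1–3 now reduce to a deterministic statement.

**Theorem 4.** *Let $y$ be any Lipschitz path satisfying (5) with $\liminf_tu_i\ge1$ for all $i$. Then*

$$
\dot y_i\to\max(\rho_i,\gamma_\lambda),\qquad
\frac1{u_i}\to\Big(1-\frac{\sigma_i(\gamma_\lambda)}{\gamma_\lambda}\Big)_+.
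$$

*In the unforced case, $\dot y_i\to\rho_i$ for every $i$.*

The proof, in Appendix D, ranks the arms by their current log counts. Suppose the hardest alternatives have converged on the top $k$ arms. The remaining arms then play a smaller exploration game, in which those natural parameters are frozen. The value of this game is the next entry of the nucleolus. If it is at least $\gamma_\lambda$, forced pulls are negligible at the next rank, and the induction continues. Otherwise all remaining counts have the same order, and forced exploration adds a logarithmic barrier to their game. This barrier produces (2).

## 6 Examples

### 6.1 The standard linear benchmark

Consider the best-arm instance of Soare et al. (2014), used by Liu et al. (2026). It has $a_i=e_i$ for $i\le5$, $a_6=\cos\omega\,e_1+\sin\omega\,e_2$ with $\omega=0.01$, $\theta=2e_1$ and unit costs. Put $c=\cot(\omega/2)$, $Q=\sqrt{c^2+3}$ and

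$$
w^*=\frac1{1+Q}\Big(1,\frac{c^2}Q,\frac1Q,\frac1Q,\frac1Q,0\Big).
$$

By (1), rivals $3,\dots,6$ each have information $2/(1+Q)^2$ at $w^*$, and rival 2 has more. The four hardest alternatives are $\theta-2\delta_x/(1+Q)$, where $\delta_x=e_1-Qe_x$ for $x=3,4,5$ and $\delta_6=e_1-(Q/c)e_2$. Their divergences on arm $i$, divided by $2/(1+Q)^2$, are $(a_i^\top\delta_x)^2$. Mixing them with weights $(1,1,1,c^2)/Q^2$ gives

$$
\Big(1,1,1,1,1,\ 1-\frac cQ\sin2\omega\Big). \tag{6}
$$

Hence $w^*$ is optimal. Every optimal design omits arm 6, and so needs all five other arms. By complementary slackness, an optimal mixture against those five arms uses only the four alternatives above and has its first five coordinates equal to $1$. This determines the weights. Thus Assumption 3 holds and $\rho$ is the vector (6).

Numerically, $\rho_6\approx0.98$. PAN pulls the discarded arm $n^{\rho_6+o(1)}$ times, and Corollary 1 applies. For $\lambda\ge26$, PAN$(\lambda)$ pulls it $O(\sqrt n)$ times.

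### 6.2 Direct and indirect comparisons

Take $a_1=e_1$, $a_2=e_2$ and $a_3=e_1-e_2$, with costs $1,\ell_2^2,\ell_3^2$, where $\ell_2,\ell_3>0$ and $\ell_2+\ell_3>1$. The query is the sign of $\theta_1$. The optimal design uses only arm 1.

Moving $\theta$ to $\theta-\theta_1(1,z)$ gives the information vector $(1,z^2/\ell_2^2,(1-z)^2/\ell_3^2)$. A whole interval of $z$ is dual optimal. The nucleolus equalizes the last two coordinates:

$$
\rho_2=\rho_3=(\ell_2+\ell_3)^{-2}.
$$

The two indirect arms thus share one exponent, however different their costs. With unit costs, unforced PAN pulls each of them $n^{1/4+o(1)}$ times. Under the schedule of Liu et al. (2026), each count is asymptotic to $2\sqrt{n/3}$, twice the number of forced pulls.

### 6.3 Estimation noise can override the nucleolus

Take Gaussian arms $e_1,e_2$, unit costs, $\Theta=[-2,2]^2$, $\theta=0$ and $\gamma\le1/2$. Estimate $\theta$ by clipped sample means. Let $P_1=[1,2]^2$ and $P_2=[-2,-1]\times[-2,2]$. Then $f(\vartheta)=(\vartheta_1^2,\vartheta_2^2)$ and $\rho=\sigma(\gamma)=(1,0)$, but Assumption 3 fails. We show that the predicted event $N_{n,2}\sim\kappa n^\gamma$ has probability zero.

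On this event, $N_{n,1}\sim n$, $\tau_n\sim1/n$ and $\Phi_{n,2}\sim\gamma\log n$. Let $W_k$ be the sum of the first $k$ observations of arm 1. With $k=N_{n,1}$ and $n$ large, scenario 1 is detected if $4W_k>N_{n,2}(1-\theta_{n,2})^2$, and hence whenever $W_k>\kappa\sqrt k$. Along these rounds $g_{n,2}\to1$.

By the almost sure central limit theorem, such $k$ have logarithmic density $p>0$. Then (4) gives $\log N_{n,2}\ge(\gamma+p-o(1))\log n$, a contradiction.

## 7 Conclusion

PAN solves a sequence of nested design problems, of which the usual optimality theorem describes the first. The nucleolus lists their values, and these values are the growth exponents of the pull counts. Forced exploration ends the sequence with an analytic-center problem.

Our results are asymptotic. They require linear natural parameters and polyhedral scenarios, which is narrower than the setting of Liu et al. (2026). We have not determined the slowly varying factors for arms with $\rho_i\ge\gamma$, or the exponents when Assumption 3 fails.

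# Appendix

## A Proof of Lemma 1

We use a sign-compatible decomposition, as in the sensitivity analysis of Granot and Veinott (1985).

Consider the vectors $a_i$ together with the normals of the inequalities defining $P_x$. Prescribing a weak sign for the inner product with each of them defines a polyhedral cone. This cone is pointed because the $a_i$ span. The cones have finitely many extreme rays in total. Hence there is $c_0>0$ such that every $v$ on such a ray satisfies, for each $i$, either $a_i^\top v=0$ or $|a_i^\top v|\ge c_0\|v\|$.

Let $\vartheta=\vartheta_x(y;\theta')$, $\tilde\vartheta=\vartheta_x(\tilde y;\theta'')$ and $\epsilon=\|y-\tilde y\|_\infty+\|\theta'-\theta''\|$. Since $P_x$ is bounded, we may assume $\epsilon\le1$.

The difference $\delta=\tilde\vartheta-\vartheta$ lies in one of the cones. By Carathéodory's theorem, it is a sum of at most $d$ nonzero vectors on extreme rays of that cone. Let $v$ be one of them. Each of the inner products above, evaluated at $v$, lies between $0$ and its value at $\delta$. Thus $\vartheta+v$ and $\tilde\vartheta-v$ belong to $P_x$.

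Write $M_i=e^{y_i}/C_i$ and $\tilde M_i=e^{\tilde y_i}/C_i=M_i(1+O(\epsilon))$. First-order optimality gives

$$
\sum_iM_i\big[A'(a_i^\top\vartheta)-A'(a_i^\top\theta')\big]a_i^\top v
\ \ge\ 0\ \ge\
\sum_i\tilde M_i\big[A'(a_i^\top\tilde\vartheta)-A'(a_i^\top\theta'')\big]a_i^\top v.
$$

Since $A'$ is bounded and Lipschitz on the relevant compact interval, subtraction yields

$$
\sum_iM_i\big[A'(a_i^\top\tilde\vartheta)-A'(a_i^\top\vartheta)\big]a_i^\top v
\le O(\epsilon)\sum_iM_i|a_i^\top v|.
$$

Let $c_1>0$ be the minimum of $A''$ on that interval. The left side is at least

$$
c_1\sum_iM_i(a_i^\top v)^2\ge c_0c_1\|v\|\sum_iM_i|a_i^\top v|.
$$

The last sum is positive, so $\|v\|=O(\epsilon)$. Hence $\|\delta\|=O(\epsilon)$, with a constant independent of $y$. ∎

## B Proof of Lemma 2

Martingales for log counts are standard in urn theory; see Pemantle (2007). Fix $i$ and put $X_m=\beta_{m+1}\mathbb 1\{I_{m+1}=i\}/M_{m,i}$ for $m\ge K$. Then $y_{m+1,i}-y_{m,i}=\log(1+X_m)$.

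We first bound $\sum_mX_m^2$ by a deterministic constant. If $\lambda=1$, the sum is at most $\sum_kk^{-2}$. If $\lambda>1$, then $X_m\le\beta_{m+1}/\varphi_i(m)=O(m^{-\gamma})$. Consequently $X_m=O(\log(1+X_m))$, and telescoping gives $\sum_{m<n}X_m=O(\log n)$. The block $2^l\le m<2^{l+1}$ therefore contributes $O((l+1)2^{-l\gamma})$ to the sum of squares, which is summable in $l$.

It follows that $\sum_m(\log(1+X_m)-X_m)$ converges. The martingale obtained by centering each $X_m$ at its conditional mean is bounded in $L^2$, so it also converges. On an unforced round, that mean is $\tau_mg_{m,i}$. On a forced round, it is the increment of $\Phi_{m,i}$. The extra terms $g_{m,i}/m$ on forced rounds are summable because $\gamma<1$. This proves (4).

Let $w^*$ maximize $D$. By (3),

$$
\langle w^*,g_n\rangle\ge1-o(1). \tag{7}
$$

By (4), $0\le\tau_ng_{n,i}\le X_n+o(1)\to0$ for each $i$, so $\tau_n\to0$. Finally, $g_n$ is bounded, $\beta_{n+1}\ge n^{\lambda-1}$ and $\sum_iM_{n,i}=n^\lambda$. These give $\liminf n\tau_n>0$. ∎

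## C Proof of Proposition 2

**Step 1: Window limits.** Let $s_n=\sum_{m<n}\tau_m$, which diverges. Regard every sequence as a step function of $s$, with its $n$th value on $[s_n,s_{n+1})$.

If $0\le s_{n'}-s_n\le2$, Lemma 2 gives $\log(n'/n)=O(s_{n'}-s_n)$. In the forced case,

$$
0\le\Phi_{n',i}-\Phi_{n,i}\le\frac{\varphi_i(n)}{M_{n,i}}\Big((n'/n)^{\lambda\gamma_\lambda}-1+o(1)\Big). \tag{8}
$$

In the unforced case, $\Phi=0$. Thus (4) gives $\|y(s+h)-y(s)\|\le O(h)+o(1)$, uniformly for $h\in[0,1]$.

Every sequence $s^m\to\infty$ therefore has a subsequence along which, on $[0,1]$:

- $y(s^m+\cdot)-y(s^m)$ and $w(s^m+\cdot)$ converge uniformly to Lipschitz paths $Y$ and $\bar w$;
- $g(s^m+\cdot)$ and the indicator vector of $x(s^m+\cdot)$ converge weak-* to $\bar g$ and $\nu$.

We call this a *window limit*. Since $\bar w_i(h)\propto\bar w_i(0)e^{Y_i(h)}$, the support $J$ of $\bar w$ is constant. For $i\in J$, we have $\varphi_i/M_i\to0$, so (4) and (8) give $\dot Y_i=\bar g_i$. By (3), for almost every $h$ and all $p\in\Delta_K$,

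$$
\langle p,\bar g\rangle\ge\sum_x\nu_xD_x(p)\ge D(p),\qquad
\langle\bar w,\bar g\rangle=D(\bar w). \tag{9}
$$

The function $h'\mapsto\langle\bar w(h'),\bar g(h)\rangle-D(\bar w(h'))$ thus has a minimum at $h'=h$. Differentiating, and using $\dot{\bar w}_i=\bar w_i(\bar g_i-D(\bar w))$, gives

$$
\frac{d}{dh}D(\bar w)=\sum_i\bar w_i\big(\bar g_i-D(\bar w)\big)^2\ge0\quad\text{a.e.}
$$

If $D(\bar w)$ equals a constant $c$ on an interval, then $\bar g_i=c$ almost everywhere on it, for all $i\in J$. By (9), at almost every such time,

$$
c=\max_{\Delta_J}D=\max_{\Delta_J}\sum_x\nu_xD_x. \tag{10}
$$

**Step 2: Value convergence.** We use the finiteness of the set of face values, following Benaïm et al. (2005) and Liu et al. (2026).

Suppose $D(w(s))$ does not converge. Choose $c'<c$ strictly between its lower and upper limits, with $c$ different from every $\max_{\Delta_J}D$. There are arbitrarily late intervals on which $D(w)\le c$, starting at value $c-o(1)$ and ending below $c'$. By Step 1, their lengths are bounded below. A window limit at their left endpoints starts at $c$, is nondecreasing, and initially stays at most $c$. It is therefore constant on an interval, contradicting (10).

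So $D(w_n)$ converges to some $c\le1$. Every window limit has $Y_i(h)=ch$ on $J$. Since $t=\log\sum_ie^{y_i}/C_i$,

$$
t(s+h)-t(s)\to ch\quad\text{uniformly for }h\in[0,1]. \tag{11}
$$

In particular, $t(s)/s\to c$. But (4) and (7) give $t(s)+O(1)\ge\langle w^*,y(s)\rangle\ge(1-o(1))s$. Hence $c=1$.

**Step 3: Averaging.** By (10) and Assumption 3, every window limit has $\nu=\mu$ almost everywhere. By Lemma 1, we can pass to a further subsequence along which each $f(\vartheta_x(y(s^m+\cdot)))$ converges uniformly to a continuous function. Then (3) identifies $\bar g$ with the limit of $F(\xi(y(s^m+\cdot)))$.

In the forced case we can likewise make $\varphi_i/M_i$ converge uniformly to a continuous function. By (11), $\varphi_i(s^m+h)/\varphi_i(s^m)\to e^{\gamma_\lambda h}$. The increment of $\Phi_i=\int d\varphi_i/M_i$ therefore converges to the integral of $\gamma_\lambda\lim(\varphi_i/M_i)$.

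By (11), the clocks $s$ and $t$ have asymptotically equal increments. Let $\tilde y(t)=y_n$ on $[t_n,t_{n+1})$, and let $H(y,t)$ be the right side of (5) without its error term. Since the sequence $s^m$ was arbitrary,

$$
\sup_{0\le h\le1}\Big\|\tilde y(t+h)-\tilde y(t)-\int_t^{t+h}H(\tilde y(t'),t')\,dt'\Big\|\to0.
$$

On each interval $[l,l+1]$ with integer $l$, let $y$ agree with $\tilde y$ at the endpoints and have derivative $H(\tilde y(t),t)$ plus a constant vector. These constants tend to zero, and $y-\tilde y\to0$.

In the forced case, $\varphi_i\le M_i$ gives $\liminf u_i\ge1$. By Lemma 1, $H$ is bounded and uniformly Lipschitz in $y$ where all $u_i\ge1/2$, and everywhere in the unforced case. This proves (5). ∎

## D Proof of Theorem 4

In this appendix, write $\gamma,\kappa$ for $\gamma_\lambda,\kappa_\lambda$, and $\xi(t)$ for $\xi(y(t))$. Parenthesized subscripts denote decreasing order statistics.

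### D.1 Reduced Games

**Lemma 3.** *If $g\in\mathcal G$ and $\max_ig_i\le1$, then $F(\xi)\le g$ for some $\xi\in P$. In particular, $\rho=F(\xi^*)$ for some $\xi^*\in P$.*

*Proof.* Group the mixture defining $g$ by scenario. By Jensen's inequality, $g\ge\sum_x\nu_xf(\vartheta_x)$ for some $\vartheta_x\in P_x$. Then $\sum_x\nu_xD_x(w)\le\langle w,g\rangle\le1$ on $\Delta_K$, so $\nu=\mu$ by Assumption 3. For $g=\rho$, lexicographic minimality forces equality. ∎

Call $S\subsetneq[K]$ *leading* if $\rho_i\ge\rho_j$ whenever $i\in S$ and $j\notin S$. For such a set, and nonnegative $z$ supported on $S^c$, define

$$
P_S\triangleq\{\xi\in P:\eta_i(\xi)=\eta_i(\xi^*)\text{ for all }i\in S\},\qquad
R_S(z)\triangleq\min_{\xi\in P_S}\langle z,F(\xi)\rangle.
$$

Let $k=|S|$ and $r=\rho_{(k+1)}$. Then $\min_{P_S}\max_{j\notin S}F_j=r$, because $\xi^*$ attains $r$ and a smaller value would improve on $\rho$. By the minimax theorem, $\max_{\Delta_{S^c}}R_S=r$. Fix a maximizer $z^S$.

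By strict convexity, all minimizers defining $R_S(z)$ have the same $\eta_j$ whenever $z_j>0$.

### D.2 Induction on the Rank

We prove two statements for every $k$ with $\rho_{(k)}\ge\gamma$:

- **(a$_k$)** $y_{(k)}(t)-\gamma t\to\infty$.
- **(b$_k$)** If $t^m\to\infty$ and $y_i(t^m)-y_{(k)}(t^m)$ is bounded, then $\rho_i=\rho_{(k)}$ and $\eta_i(\xi(t^m))\to\eta_i(\xi^*)$.

In the unforced case we prove (b$_k$) for every $k$, by the same argument without Step 2.

Assume the statements hold through rank $k\ge0$, and put $r=\rho_{(k+1)}$. Let $S(t)$ contain the $k$ arms with largest $y_i(t)$, breaking ties by index. By (b$_1$)–(b$_k$), this set is leading for all large $t$. Define

$$
Z(t)=\sum_{j\notin S(t)}e^{y_j(t)},\qquad
z_j(t)=\frac{e^{y_j(t)}}{Z(t)}\ \ (j\notin S(t)),\qquad
R(t)=R_{S(t)}(z(t)).
$$

**Step 1: Limit points solve the reduced game.** Suppose $t^m\to\infty$, $S(t^m)=S$, $z(t^m)\to z$ and $\xi(t^m)\to\xi$. The induction hypothesis gives $\xi\in P_S$.

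Take any $\xi'\in P_S$. Hoffman's bound provides $\xi'_m\in P$ with $\xi'_m\to\xi'$ and $\eta_i(\xi'_m)=\eta_i(\xi(t^m))$ for all $i\in S$. Compare $\xi(t^m)$ with $\xi'_m$ in the objective $\sum_ie^{y_i(t^m)}F_i$. The terms in $S$ cancel exactly. Dividing by $Z(t^m)$ and passing to the limit shows that $\xi$ minimizes $\langle z,F\rangle$ on $P_S$.

Let $\tilde\xi(t)$ be any minimizer defining $R(t)$. Arguing along convergent subsequences, we obtain

$$
\langle z^{S(t)},F(\xi(t))\rangle\ge r-o(1),\qquad
\sum_jz_j(t)\big|F_j(\xi(t))-F_j(\tilde\xi(t))\big|\to0. \tag{12}
$$

This step does not require $r\ge\gamma$. For the rest of the induction in the forced case, assume $r\ge\gamma$.

**Step 2: Forced pulls are negligible.** Suppose $y_{(k+1)}(t^m)-\gamma t^m\le b$ along some $t^m\to\infty$. Fix $\ell>0$. By (a$_k$) and the Lipschitz property, $S(t)$ is a constant set $S$ on $[t^m-\ell,t^m]$ for large $m$. This is trivial if $k=0$.

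On this interval, let $E(t)=\sum_jz^S_j(y_j(t)-\gamma t)$. Since $\liminf u_j\ge1$, it has a lower bound independent of $\ell$. By (5) and (12),

$$
\dot E\ge r-\gamma+\gamma\sum_jz^S_j/u_j-o(1).
$$

Whenever $E\le b+1$, some $j$ with $z_j^S>0$ has $y_j-\gamma t\le b+1$. Then $\dot E\ge\delta$ for large $m$, where $\delta>0$ is independent of $\ell$. For large $\ell$, this forces $E(t^m)\ge b+1$, whereas $E(t^m)\le b$.

This proves (a$_{k+1}$). It also gives

$$
\sum_jz_j/u_j=O(e^{\gamma t}/Z)\to0. \tag{13}
$$

**Step 3: The reduced value tends to $r$.** On an interval where $S(t)$ is constant, $\dot z_j=z_j(\dot y_j-\langle z,\dot y\rangle)$. Differentiating the minimum as in Appendix C gives $\dot R=\langle\dot z,F(\tilde\xi)\rangle$ almost everywhere. By (5), (12) and (13),

$$
\dot R=\sum_jz_j\big(F_j(\tilde\xi)-R\big)^2+o(1),\qquad
\frac d{dt}\log Z=R+o(1). \tag{14}
$$

If the sum of squares vanishes, then $R_S(z)=\max_{\Delta_J}R_S$, where $J$ is the support of $z$. Fix $c<r$ different from these finitely many values, taken over all $S$ and $J$. For each $S$, the pairs consisting of $z$ and a minimizer for $z$ form a compact set. Hence there is $\delta>0$ such that, for large $t$, $|R-c|\le\delta$ implies $\dot R\ge\delta$. So $R$ cannot fall from above $c$ to $c$ while $S(t)$ is constant.

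Next we control changes of $S(t)$. Call $t$ *close* if $k\ge1$ and $y_{(k)}(t)-y_{(k+1)}(t)\le1$. Along close times tending to infinity, any arm with positive limiting weight $z_j$ stays within bounded distance of $y_{(k)}$. By (b$_k$), it has $F_j(\xi(t))\to\rho_{(k)}\ge r$. By (12), $R>c$ at all large close times.

Suppose $R\le c$ for all large $t$. There are then no large close times, so $S(t)$ is eventually constant. By (14), $\log Z\le(c+o(1))t$. But (5) and (12) give $\log Z\ge\langle z^S,y\rangle\ge(r-o(1))t$, a contradiction.

Thus $R(t')>c$ for some arbitrarily large $t'$. Consider a later time $t''$ that is not close. Start from the last close time in $[t',t'']$, or from $t'$ if there is none. At that time $R>c$, and $S$ is constant from then until $t''$. Hence $R(t'')>c$.

So $R>c$ eventually. Letting $c\uparrow r$ and using $R\le r$ gives $R(t)\to r$.

**Step 4: Closing the induction.** Suppose $y_i(t^m)-y_{(k+1)}(t^m)$ is bounded. Pass to any subsequence as in Step 1. Then

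$$
r=R_S(z)\le\langle z,\rho\rangle\le r.
$$

So $\rho_j=r$ on the support of $z$, and $\xi^*$ is a minimizer defining $R_S(z)$. It follows that $\eta_j(\xi)=\eta_j(\xi^*)$ on that support.

If $i\notin S$, then $z_i>0$ and we are done. If $i\in S$, then $i$ and any $j$ in the support of $z$ both stay within bounded distance of $y_{(k)}$. Now (b$_k$) gives $\rho_i=\rho_j=r$ and $\eta_i(\xi)=\eta_i(\xi^*)$. This proves (b$_{k+1}$).

The induction shows that the arms with $\rho_i\ge\gamma$ eventually occupy the top ranks. For each of them, $F_i(\xi(t))\to\rho_i$ and $u_i\to\infty$, so $\dot y_i\to\rho_i$. In the unforced case, $\dot y_i\to\rho_i$ for all arms, which completes that case.

### D.3 The Arms Below the Forced Level

Let $S=\{i:\rho_i\ge\gamma\}$, and suppose $U=S^c$ is nonempty. Then $r=\max_U\rho_j<\gamma$, and Step 1 still applies. Therefore $E=\log Z-\gamma t$ satisfies

$$
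\dot E\le r-\gamma+O(e^{-E})+o(1).
$$

So $E$ is bounded above, and $u=(u_j)_{j\in U}$ eventually stays in a compact subset of $(0,\infty)^U$.

We use a potential of the kind found in selection–mutation models (Hofbauer 1985):

$$
\Psi(u)\triangleq R_S\big((C_ju_j)_{j\in U}\big)+\gamma\sum_{j\in U}C_j(\log u_j-u_j).
$$

It is strictly concave and at most $\sum_jC_j((r-\gamma)u_j+\gamma\log u_j)$. Hence it has a unique maximizer $u^\circ$.

Let $\tilde g(u)$ be the value of $F$ at a minimizer in the first term. This vector is unique by strict convexity, and thus continuous in $u$ by compactness. It follows that $\Psi$ is $C^1$, with $\partial_j\Psi=C_j(\tilde g_j-\gamma+\gamma/u_j)$. All $z_j$ are now bounded away from zero, so (5) and (12) give

$$
\dot u_j=\frac{u_j}{C_j}\partial_j\Psi+o(1),\qquad
\frac d{dt}\Psi(u)=\sum_j\frac{u_j}{C_j}(\partial_j\Psi)^2+o(1).
$$

For each $\epsilon>0$, the last derivative is eventually bounded below by a positive constant wherever $\Psi(u)\le\Psi(u^\circ)-\epsilon$. Hence $u\to u^\circ$ and $\dot y_j\to\gamma$. With $g^\circ=\tilde g(u^\circ)$, stationarity reads

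$$
1/u_j^\circ=1-g_j^\circ/\gamma,\qquad j\in U. \tag{15}
$$

It remains to show that $g^\circ=\sigma(\gamma)$. By (15), $g^\circ$ is feasible in (2). Let $g$ be any feasible point, and use Lemma 3 to choose $\xi$ with $F(\xi)\le g$.

At the midpoint of $\xi$ and $\xi^*$, we have $F_i\le\rho_i$ on $S$ and $F_j<\gamma$ on $U$. If $\xi\notin P_S$, one of the inequalities on $S$ is strict, which contradicts the lexicographic minimality of $\rho$. Thus $\xi\in P_S$, and the definition of $g^\circ$ gives

$$
0\le\sum_{j\in U}C_ju_j^\circ(g_j-g_j^\circ)=\gamma\sum_{j\in U}C_j\frac{g_j-g_j^\circ}{\gamma-g_j^\circ}.
$$

This is the first-order optimality condition for the concave program (2). ∎

## E Proofs of the Main Results

### E.1 Theorems 1 and 3

Theorem 1 is the case $\lambda=1$ of Theorem 3. Summation by parts gives

$$
N_n=\frac{M_n}{\beta_n}+\sum_{m<n}\Big(\frac1{\beta_m}-\frac1{\beta_{m+1}}\Big)M_m. \tag{16}
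$$

The coefficients are nonnegative. The true budget shares are therefore a convex combination of the normalized vectors $w_m$, in which each fixed index has vanishing weight. Concavity of $D$ and Proposition 2 give optimality.

Under Assumption 3, Proposition 2 and Theorem 4 show that $M_{n,i}$ is regularly varying with index $\alpha=\lambda\max(\rho_i,\gamma_\lambda)$. They also give

$$
\varphi_i(n)/M_{n,i}\to\big(1-\sigma_i(\gamma_\lambda)/\gamma_\lambda\big)_+.
$$

This completes the case $\lambda=1$.

For $\lambda>1$, we have $\beta_m\sim\lambda m^{\lambda-1}$ and $\beta_m^{-1}-\beta_{m+1}^{-1}\sim(\lambda-1)/(m\beta_m)$. Since $\alpha-\lambda+1\ge\gamma>0$, Karamata's theorem applied to (16) gives

$$
N_{n,i}\sim\frac{\alpha}{\alpha-\lambda+1}\cdot\frac{M_{n,i}}{\beta_n}.
$$

The index of $N_{n,i}$ is thus $\alpha-\lambda+1=\max\{1-\lambda(1-\rho_i),\gamma\}$.

The same formula, with $\alpha=\lambda\gamma_\lambda$, relates the forced count to $\varphi_i(n)$. If $\rho_i\le\gamma_\lambda$, the weighted and unweighted forced fractions therefore have the same limit. Otherwise both tend to zero. ∎

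### E.2 Theorem 2

By Proposition 2 and Theorem 4, it suffices to prove (3).

Draw an i.i.d. sequence of observations for each arm in advance. For each fixed positive count vector, the least-squares estimate has a density. So almost surely no $\theta_n$ lies on a query hyperplane, and the algorithm is always defined.

Let $S$ be the random set of arms pulled infinitely often, and let $W=\operatorname{span}\{a_i:i\in S\}$. Let $\bar\varepsilon_n$ be the vector of average observation errors. It is bounded, and $\bar\varepsilon_{n,i}\to0$ for $i\in S$. With $X$ the matrix of rows $a_i^\top$,

$$
\theta_n-\theta=\Lambda_n\bar\varepsilon_n,\qquad
\Lambda_n=V_n^{-1}X^\top\operatorname{diag}(N_n).
$$

Stewart's theorem bounds $\Lambda_n$, and hence $\theta_n$. Consider a scenario $(v,b)$ of any answer.

*Case $v\in W$.* Here $\sum_i(v^\top\Lambda_n)_i^2/N_{n,i}=v^\top V_n^{-1}v\to0$. So $(v^\top\Lambda_n)_i\to0$ for $i\notin S$, and therefore $v^\top\theta_n\to v^\top\theta\ne b$. The estimated information in (1) tends to infinity.

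*Case $v\notin W$.* The vector $\delta_n=V_n^{-1}v/(v^\top V_n^{-1}v)$ minimizes $\sum_iN_{n,i}(a_i^\top\delta)^2$ subject to $v^\top\delta=1$. Comparison with a fixed feasible $\delta\perp W$ shows that this minimum is bounded. So the estimated information is bounded, and $a_i^\top\delta_n\to0$ for $i\in S$.

Since $\|\delta_n\|\ge1/\|v\|$ and the arms span, $\sum_{i\notin S}(a_i^\top\delta_n)^2$ is eventually bounded away from zero. Each late detection of this scenario therefore pulls an arm outside $S$ with probability bounded away from zero. By the conditional Borel–Cantelli lemma, applied to each arm, arms outside $S$ have summable selection probabilities. Hence this scenario is detected finitely often.

Eventually, then, the detected scenario has $v\in W$, and its information diverges. It has the least information among the scenarios of the current answer, so all of those scenarios eventually have $v\in W$. For each of them, $v^\top\theta_n>b$ then implies $v^\top\theta>b$.

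The current answer is thus eventually correct, and all its estimated gaps converge to the true gaps. By (1), the estimated divergences and information differ from their values at $\theta$ by factors tending to $1$. This proves (3). ∎

### E.3 Corollary 1

Let $L_n(\vartheta)=\sum_jN_{n,j}\mathrm{KL}_j(\theta,\vartheta)$. Since $\rho\in\mathcal G$,

$$
\inf_{\mathrm{Alt}(\theta)}L_n\le\Gamma^*\sum_jC_jN_{n,j}\rho_j
\le\Gamma^*B_n-\Gamma^*C_i(1-\rho_i)N_{n,i}.
$$

The log-likelihood ratio of $\theta$ to $\vartheta$ differs from $L_n(\vartheta)$ by a linear combination, with bounded coefficients, of the arms' centered sums of sufficient statistics. By the law of the iterated logarithm, this difference is $O(\sqrt{n\log n})$, uniformly on $\Theta$.

Choose a polytope $P_x$ attaining the infimum, and shrink it by the factor $1/n$ about the minimizer. The resulting set has volume of order $n^{-d}$, and on it $L_n$ exceeds the infimum by $O(1)$. Since $L_n\ge0$ on $\Theta$, Bayes' formula gives

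$$
-\log\Pi_n(\mathrm{Alt}(\theta))\le\inf_{\mathrm{Alt}(\theta)}L_n+O(\sqrt{n\log n}).
$$

The claim follows because $N_{n,i}\ge n^{\rho_i-o(1)}$ and $\rho_i>1/2$. ∎

## F Proof of Proposition 1

The case $|\mathcal X|=1$ is immediate. In Example 1, let $\zeta_x>0$ be the squared gaps. By (1), the unnormalized information of scenario $x$ is $\zeta_x\psi_x(w)$, with $\psi_x$ bounded and independent of $\zeta$. Each function

$$
\Gamma_J(\zeta)=\max_{w\in\Delta_J}\min_x\zeta_x\psi_x(w)
$$

is locally Lipschitz. By Rademacher's theorem, all of them are differentiable at almost every $\zeta$.

Fix such a $\zeta$ and a set $J$ with $\Gamma_J(\zeta)=\Gamma^*$. Suppose $\max_{\Delta_J}\sum_x\nu_x\zeta_x\psi_x=\Gamma^*$. For every positive $\zeta'$,

$$
\Gamma_J(\zeta')\sum_x\nu_x\frac{\zeta_x}{\zeta'_x}
\le\max_{\Delta_J}\sum_x\nu_x\zeta_x\psi_x=\Gamma_J(\zeta),
$$

with equality at $\zeta'=\zeta$. Differentiating gives $\nu_x=\zeta_x\partial_x\Gamma_J(\zeta)/\Gamma^*$, so $\nu$ is unique.

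The minimax theorem supplies such a vector $\mu$ for $J=[K]$. It also qualifies for every other $J$ with $\Gamma_J(\zeta)=\Gamma^*$, which proves Assumption 3. ∎

## G Auxiliary Facts

**Hoffman's bound** (Hoffman 1952). For each matrix $G$ there is a constant $L$ such that, whenever $\{\xi:G\xi\le h\}$ is nonempty, every $\xi'$ lies within distance $L\|(G\xi'-h)_+\|$ of it.

**Weighted least squares** (Stewart 1989). If $X$ has full column rank, then $(X^\top NX)^{-1}X^\top N$ is bounded over all positive diagonal matrices $N$. Parameterizing the hyperplane $v^\top\delta=1$ shows that $V^{-1}v/(v^\top V^{-1}v)$ is also bounded, where $V=X^\top NX$.

**Karamata's theorem** (Bingham et al. 1987). If $c_n$ is regularly varying with index $\alpha>0$, then $\sum_{m\le n}c_m/m\sim c_n/\alpha$.

**Almost sure central limit theorem** (Brosamler 1988). If $W_k$ is a standard Gaussian random walk and $b\in\mathbb R$, then almost surely

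$$
\frac1{\log n}\sum_{k\le n}\frac1k\mathbb 1\{W_k>b\sqrt k\}\to\mathbb P(W_1>b).
$$
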